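# Beyond Greedy: Tight Memory–Comparison Trade-offs for Prototype Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

In this work, we study the cost of improving the greedy approximation factor when $k$ prototypes are selected from $n$ source points to represent a target distribution. The ProtoBandit algorithm attains the factor $1-1/e-\epsilon$ with a number of similarity comparisons linear in $n$, sampling targets one at a time and storing no similarity values. We show that any factor above the greedy one requires either nearly linear memory or polynomially more comparisons. For fixed $k$ and $s$ bits of memory, exceeding $1-(1-1/k)^k$ takes $n^{2-o(1)}/s$ comparisons. Exceeding it by a further $O(1/k)$ takes $n^{3-o(1)}/s^2$, and exceeding $1-2^{-k}$ takes $n^{k-o(1)}/s^{k-1}$. Each bound is attained on an interval of factors, and for $k=2$ the trade-off is determined completely. The lower bounds are unconditional. They hold even if the algorithm keeps $o(\log n)$ targets of its choice for as long as it likes, without paying for them in memory.

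## 1 Introduction

Prototypes summarize a large collection of data by a few actual examples. When the collection is very large or arrives as a stream, the main cost of finding them is the number of similarity comparisons.

Roy Chaudhuri et al. (2022) reduce this cost by running greedy search on sampled targets. Their algorithm, ProtoBandit, makes $O(k^3n)$ comparisons at fixed accuracy, up to a logarithmic factor in $k$. They emphasize that it does not memorize similarity values, unlike their strongest baseline.

With enough memory, its factor $1-1/e-\epsilon$ is easy to improve. One tabulates the similarities of all sources to $O(k\log n)$ sampled targets and searches the table exhaustively. We ask what can be achieved without such a table.

**Problem setup.** An instance consists of sources $\mathcal S$ with $|\mathcal S|=n$, targets $\mathcal T$, a distribution $\mathbf q$ on $\mathcal T$, a dissimilarity $d:\mathcal T\times\mathcal S\to[0,1]$, and an integer $2\le k\le n$. We seek $\mathcal M\subseteq\mathcal S$ with $|\mathcal M|\le k$ maximizing
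$$f(\mathcal M)=\sum_{j\in\mathcal T}q_j\max_{i\in\mathcal M}\bigl(1-d(j,i)\bigr),\qquad f(\emptyset)=0.$$
Let $\mathcal M^*$ be an optimal set of size $k$. An algorithm is *$(\alpha,\nu)$-correct* if, on every instance, its output satisfies $f(\mathcal M)\ge\alpha f(\mathcal M^*)-\nu$ with probability at least $2/3$.

**Algorithms with bounded memory.** For positive integers $s,h,Q$, an *$(s,h,Q)$-algorithm* has an $s$-bit state and $h$ initially empty slots, each able to hold one target. It runs for $Q$ steps. In each step it chooses a slot and a source $i$. It may load the slot with a fresh draw from $\mathbf q$, discarding the previous target, and must do so if the slot is empty. It then observes $d(j,i)$ for the target $j$ in that slot and updates its state. The output is computed from the final state.

Targets are observed only through these comparisons. Computation, the step number and a read-only random string are free. ProtoBandit accesses its data in this way with $h=1$.

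**Our Contributions.** For $2\le t\le k$, define
$$\alpha_2=1-\Bigl(1-\frac1k\Bigr)^k,\qquad \alpha_3=1-\Bigl(1-\frac1{k-1}\Bigr)^k,\qquad \alpha_t=1-2^{-k/\lfloor k/t\rfloor}\quad(t\ge4).$$
Thus $\alpha_2$ is the greedy factor, $\alpha_3=1-1/e+O(1/k)$, and $\alpha_k=1-2^{-k}$.

1. We prove that every $(\alpha,\nu)$-correct algorithm with $\alpha-\nu>\alpha_t$ and $s\ge\log_2n$ satisfies
$$Q\ \ge\ \frac{n^t}{s^{t-1}}\,e^{-O_k(\sqrt{h\ln n})}$$
(Theorem 8). In particular, for large $k$, improving on $1-1/e$ by a constant with $n^{o(1)}$ bits and $o(\log n)$ slots takes $n^{3-o(1)}$ comparisons.
2. We give a one-slot algorithm that matches this bound up to $n^{o(1)}$ when $h=o(\log n)$, on the ranges below (Theorem 9 and Corollary 10).

| Comparisons | Factor, $k=2$ | Factor, $k=3$ | Factor, large $k$ |
|---|---|---|---|
| $O(n\log n)$ | $\le 3/4$ | $\le 19/27$ | $x<1/2$ |
| $n^{2+o(1)}/s$ | $(3/4,1]$ | $(19/27,5/6]$ | $1/2<x<3/2$ |
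| $n^{3+o(1)}/s^2$ | – | $(7/8,1]$ | $3/2<x<2$ |
| $n^{k+o(1)}/s^{k-1}$ | as above | as above | $\alpha>1-2^{-k}$ |

In the last column, $\alpha=1-1/e+x/(ek)$. Throughout, $\nu$ is a sufficiently small constant.

The main difficulty comes from the slots. A retained target gives repeated access to $n$ similarity values, far more than the memory can hold, and the lifetimes of retained targets overlap adaptively. Our key technical result is that an execution is close to one in which all *discarded* targets were pure noise. We prove this by a recursion over time scales.

## 2 Related work

**Prototype selection and the greedy factor.** The greedy guarantee is due to Nemhauser et al. (1978). Bandit implementations of greedy selection include those of Singla et al. (2016), Tiwari et al. (2020), Roy Chaudhuri et al. (2022) and Neoh et al. (2026).

Feige (1998) proves that beating $1-1/e$ is NP-hard. Nemhauser and Wolsey (1978) determine the best factor obtainable from $O(n^t)$ values of a submodular function. Neither result bounds comparisons, since a table of $O_k(n\log n)$ similarities approximates every value of $f$.

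McGregor and Vu (2017) show that beating $\alpha_2$ for coverage requires $\Omega(n/k^2)$ memory when the *sources* are scanned in a constant number of passes. Our bounds allow arbitrary adaptive access to the sources, and they reach the exponent $k$.

**Learning correlations under constraints.** Simchowitz et al. (2016) hide a dependent set of $k$ arms among independent ones, and prove lower bounds when each sample reveals at most $k$ arms. Our instances use the same idea, but a target may be compared with every source.

Shamir (2014) and Dagan and Shamir (2018) prove memory–sample trade-offs for detecting correlations. The tight bounds of the latter concern polynomially small correlations. Raz (2016), Kol et al. (2017) and Garg et al. (2018) treat parities and sparse parities, with unspecified constants in the exponent. In these models a retained example is charged to memory, so they do not cover free slots when $s\ll n$. To our knowledge, the tight exponent with adaptively retained examples is new.

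Our Lemma 2 is a form of the level-$t$ inequality used by Gavinsky et al. (2007). Combining it with the usual streaming hybrid argument (Kapralov et al., 2015) would give only about $s(n/s)^{t/2}$ comparisons, which is linear for $t=2$. The recursion in Section 3.4 removes this square-root loss.

## 3 The Memory–Comparison Trade-off

In this section, we first construct the hard instances. We then bound what an algorithm can learn about them, and finally give the matching algorithm. Fix $2\le t\le k$.

### 3.1 Planted Instances

We use standard distributions with limited independence; see Benjamini et al. (2012) for extremal questions of this kind.

**Lemma 1.** *There are $p\in(0,1)$ with $1-(1-p)^k=\alpha_t$ and a distribution on the nonzero vectors of $\{0,1\}^k$ under which any $t-1$ coordinates are independent Bernoulli$(p)$ variables. Its density $\lambda$ with respect to Bernoulli$(p)^k$ is at most $k^k$.*

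*Proof.* For $t=2$, take $p=1/k$ and a uniformly random unit vector.

For $t=3$, take $p=1/(k-1)$. Give mass $p^2$ to the all-ones vector and $p-p^2$ to each unit vector. The total mass is $kp-(k-1)p^2=1$. Each coordinate has mean $p$, and each product of two coordinates has mean $p^2$. In both cases $1/k\le p\le1/2$, so $\lambda\le k^k$.

For $t\ge4$, fix $t$ disjoint groups of $\lfloor k/t\rfloor$ coordinates, and choose $p$ so that a group contains a one with probability $1/2$. Condition Bernoulli$(p)^k$ on an odd number of groups containing a one. Then $\lambda\le2$. Any $t-1$ coordinates miss an entire group, so their law is unchanged. ∎

Let $N=\lfloor n/k\rfloor$, and fix disjoint sets $\mathcal S_1,\dots,\mathcal S_k\subseteq\mathcal S$ of size $N$. Choose the *planted sources* $u=(u_1,\dots,u_k)$ uniformly from $\prod_i\mathcal S_i$. Let $\mu$ be the product Bernoulli$(p)$ law on $\mathcal T=\{0,1\}^{\mathcal S}$. Define an instance by
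$$d(x,i)=1-x_i,\qquad \mathbf q_u(x)=\mu(x)\,\lambda(x_{u_1},\dots,x_{u_k}).$$
The planted sources have value $1$. Any set of at most $k$ other sources has value at most $\alpha_t$. Hence, when $\alpha-\nu>\alpha_t$, a successful output must contain a planted source.

### 3.2 What a Short Memory Reveals About a Few Targets

For a tuple $X$ of at most $h$ targets, let
$$\Lambda_u(X)=\prod_{x\in X}\lambda(x_{u_1},\dots,x_{u_k}).$$
This is its likelihood ratio under $\mathbf q_u$ against $\mu$. Assume $s\ge2$, and put
$$\Gamma=k^{kh},\qquad \theta=\lceil s+2h\ln(Q+1)+t\ln N\rceil,\qquad \eta=9\Gamma^2\Bigl(\frac{4k^2\theta}{N}\Bigr)^t.$$
Note that $0\le\Lambda_u\le\Gamma$ and $\Gamma\ge4$.

**Lemma 2.** *Let $r\le h$, and let $\pi$ be a distribution on $r$-tuples of targets that does not depend on $u$ and satisfies $\pi\le e^\theta\mu^r$. Then*
$$\mathbb E_u\bigl(\mathbb E_\pi\Lambda_u-1\bigr)^2\le e^2\Gamma^2(4k^2\theta/N)^t.$$

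The proof is in Appendix A. We need a version in which the tuple is selected adaptively and some other targets are revealed in full.

**Lemma 3.** *Let $x^1,\dots,x^Q$ be independent draws from $\mu$. Let $\omega$ be a function of them, not depending on $u$, with at most $2^s(Q+1)^{2h}$ values. Suppose $\omega$ determines disjoint index sets $A,B$ with $|A|\le h$. Then*
$$\mathbb E_u\,\mathbb E\Bigl(\mathbb E[\Lambda_u(x^A)\mid\omega,x^B]-1\Bigr)^2\le\eta.$$

*Proof.* Fix a value $\omega_0$, its sets $A_0,B_0$, and a value $y$ of $x^{B_0}$. Let $\gamma=\Pr(\omega=\omega_0\mid x^{B_0}=y)$. Since $x^{A_0}$ and $x^{B_0}$ are independent, the law of $x^{A_0}$ given $\omega=\omega_0$ and $x^{B_0}=y$ is at most $\mu^{|A_0|}/\gamma$. If $\gamma\ge e^{-\theta}$, Lemma 2 applies.

The remaining pairs $(\omega_0,y)$ have total probability at most $2^s(Q+1)^{2h}e^{-\theta}\le N^{-t}$, so they contribute at most $\Gamma^2N^{-t}$. The claim follows from $e^2+1<9$. ∎

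### 3.3 A Surrogate for the Execution

**Background on Hellinger distance.** For nonnegative measures on a finite set, let
$$H^2(P,P')=\sum_z\bigl(\sqrt{P(z)}-\sqrt{P'(z)}\bigr)^2.$$
The function $H$ is a metric, and $H^2$ is jointly convex and homogeneous. Since $a\le2a'+2(\sqrt a-\sqrt{a'})^2$, every function $0\le\psi\le2$ satisfies
$$\textstyle\sum_zP(z)\psi(z)\le2\sum_zP'(z)\psi(z)+4H^2(P,P').\tag{1}$$

The following chain inequality is known up to its constant (Jayram, 2009; Foster et al., 2024). Appendix B gives a proof.

**Lemma 4.** *Let $P,P'$ be the laws of two Markov chains $(w_0,\dots,w_r)$ with the same fixed start and transition kernels $P_i,P_i'$. Then*
$$H^2(P,P')\le8\sum_{i=1}^r\mathbb E_{P'}H^2\bigl(P_i(w_{i-1},\cdot),P_i'(w_{i-1},\cdot)\bigr).$$

For families of nonnegative kernels indexed by $u$, define
$$\operatorname{dist}(F,F')=\max_w\Bigl(\mathbb E_uH^2\bigl(F_u(w,\cdot),F'_u(w,\cdot)\bigr)\Bigr)^{1/2}.$$
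This satisfies the triangle inequality. Write $FG$ for the kernel that applies $F$ and then $G$. Convexity and homogeneity give two rules.

- **(R1)** If every $G_u$ is stochastic, then $\operatorname{dist}(FG,F'G)\le\operatorname{dist}(F,F')$.
- **(R2)** If $G_u\le cG_0$ for a stochastic kernel $G_0$ not depending on $u$, then $\operatorname{dist}(GF,GF')\le\sqrt c\,\operatorname{dist}(F,F')$.

**Applying it to an algorithm.** Fix an $(s,h,Q)$-algorithm and its random string, so that it is deterministic. A *configuration* consists of the state and, for each slot, its target and the step at which that target was drawn (zero for an empty slot). We associate an independent target $x^\tau$ with each step $\tau$, used only if that step loads a slot.

Let $I$ be an interval of steps and $w$ any configuration just before $I$. Let $K_u^I(w,\cdot)$ be the law of the configuration just after $I$ when targets are drawn from $\mathbf q_u$. Define $K_0^I$ in the same way using $\mu$.

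For a configuration $w'$, let $\Lambda_u^I(w')$ be $\Lambda_u$ evaluated on those of its targets that were drawn during $I$. Set
$$L_u^I(w,w')=K_0^I(w,w')\,\Lambda_u^I(w'),\qquad Z=\sum_{w'}L_u^I(w,w').$$
Thus $L^I$ gives the planted likelihood only to targets that survive. Our surrogate is its normalization:
$$R_u^I(w,\cdot)=\begin{cases}L_u^I(w,\cdot)/Z&\text{if }Z\ge1/2,\\ K_0^I(w,\cdot)&\text{otherwise.}\end{cases}$$

The squared Hellinger distance between $R_u^I(w,\cdot)$ and $L_u^I(w,\cdot)$ is $(1-\sqrt Z)^2$ in the first case and at most $3/2$ in the second. In both it is at most $6(Z-1)^2$.

Apply Lemma 3 with $\omega$ the list of draw times in $w'$, $A$ the set of those in $I$, and $B=\emptyset$. By Jensen's inequality, $\mathbb E_u(Z-1)^2\le\eta$. Therefore
$$L_u^I\le\Gamma K_0^I,\qquad R_u^I\le2\Gamma K_0^I,\qquad\operatorname{dist}(R^I,L^I)\le\sqrt{6\eta}.\tag{2}$$

Put $\zeta=81\Gamma\eta$. We first show that the surrogate is accurate on short intervals.

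**Lemma 5.** *For every interval, $\operatorname{dist}(K^I,L^I)^2\le2\Gamma(|I|/N)^t$. If $|I|\le\theta$, then $\operatorname{dist}(K^I,R^I)^2\le\zeta$.*

*Proof.* Fix $w$ and $u$. The sequence of answers during $I$ determines all actions during $I$. Call it *good* if the sources compared include fewer than $t$ planted ones.

A good sequence prescribes fewer than $t$ planted coordinates of each fresh target. By Lemma 1, it has the same probability under $\mathbf q_u$ and $\mu$. Hence the probability $b_u$ of a bad sequence is also the same under both laws.

Now record both the answers and the final configuration $w'$. This prescribes the surviving fresh targets completely, and the discarded ones only at the coordinates read. For good answers, the probability of the record under $\mathbf q_u$ is therefore its probability under $\mu$ multiplied by $\Lambda_u^I(w')$.

The two measures on records thus differ only on bad answers, where their masses are at most $b_u$ and $\Gamma b_u$. Forgetting the answers gives
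$$H^2\bigl(K_u^I(w,\cdot),L_u^I(w,\cdot)\bigr)\le2\Gamma b_u.$$

Under $\mu$, the set $V$ of compared sources is independent of $u$. Thus
$$\mathbb E_ub_u\le\mathbb E\sum_{J\subseteq[k],\,|J|=t}\ \prod_{i\in J}\frac{|V\cap\mathcal S_i|}{N}\le(|I|/N)^t.$$
This proves the first claim. For $|I|\le\theta$, it combines with (2) to give $\operatorname{dist}(K^I,R^I)\le(1+\sqrt6)\sqrt\eta\le\sqrt\zeta$. ∎

Next, surrogates can be concatenated with an error that does not grow with the lengths of the intervals.

**Lemma 6.** *If $I_1,\dots,I_r$ are consecutive intervals with union $I$, then*
$$\operatorname{dist}(R^{I_1}\cdots R^{I_r},R^I)\le(r-1)\sqrt\zeta.$$

*Proof.* By (R1) and the triangle inequality, it suffices to treat $r=2$. Run the algorithm under $\mu$ from a fixed $w$. Let $w'$ and $w''$ be the configurations after $I_1$ and $I_2$.

Let $A$ consist of the draw times in $I_1$ of targets present in $w'$ but not in $w''$. Let $B$ consist of the draw times in $I$ of targets present in $w''$. A target of $w''$ drawn during $I_1$ must also be present in $w'$, so
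$$\Lambda_u^{I_1}(w')\,\Lambda_u^{I_2}(w'')=\Lambda_u^I(w'')\,\Lambda_u(x^A).$$
Summing over $w'$ gives
$$(L_u^{I_1}L_u^{I_2})(w,w'')=L_u^I(w,w'')\,G_u(w''),\qquad G_u(w'')=\mathbb E[\Lambda_u(x^A)\mid w''].$$

Let $\omega$ consist of the state in $w''$ and the draw times of all slots in $w'$ and $w''$. It has at most $2^s(Q+1)^{2h}$ values and determines the disjoint sets $A,B$. Moreover, $(\omega,x^B)$ determines $w''$. Lemma 3 and Jensen's inequality give $\mathbb E_u\mathbb E(G_u-1)^2\le\eta$.

Since $L_u^I\le\Gamma K_0^I$ and $(\sqrt G-1)^2\le(G-1)^2$, we obtain
$$\operatorname{dist}(L^{I_1}L^{I_2},L^I)\le\sqrt{\Gamma\eta}.$$
Now pass through the sequence
$$R^{I_1}R^{I_2},\quad L^{I_1}R^{I_2},\quad L^{I_1}L^{I_2},\quad L^I,\quad R^I.$$
By (2), (R1) and (R2), the successive distances are at most $\sqrt{6\eta}$, $\sqrt{6\Gamma\eta}$, $\sqrt{\Gamma\eta}$ and $\sqrt{6\eta}$. Their sum is at most $9\sqrt{\Gamma\eta}=\sqrt\zeta$. ∎

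### 3.4 The Lower Bound by Recursion over Time Scales

The triangle inequality makes the squared error grow quadratically with the number of intervals. We therefore use it on only $g$ intervals at a time, and add up the errors from the shorter time scale using Lemma 4.

**Lemma 7.** *Let $g\ge2$ be an integer. Let $a_\ell$ be the maximum of $\operatorname{dist}(K^I,R^I)^2$ over intervals of length at most $\theta g^\ell$. Then*
$$a_\ell\le2g^2\zeta\,(64\Gamma g)^\ell.$$

*Proof.* Lemma 5 gives $a_0\le\zeta$. Split an interval $I$ of length at most $\theta g^{\ell+1}$ into $r\le g$ consecutive intervals $I_i$ of length at most $\theta g^\ell$. Fix a starting configuration $w$, and define
$$\psi_{i,u}(w')=H^2\bigl(K_u^{I_i}(w',\cdot),R_u^{I_i}(w',\cdot)\bigr)\le2.$$
For every fixed $w'$ we have $\mathbb E_u\psi_{i,u}(w')\le a_\ell$.

Let $P_{i,u}=(R_u^{I_1}\cdots R_u^{I_{i-1}})(w,\cdot)$. This law depends on $u$, so we cannot yet average $\psi_{i,u}$ over $u$. For $i\ge2$, use (1) to replace it by the single surrogate for $I_1\cup\dots\cup I_{i-1}$. By Lemma 6, the average additive error is at most $4g^2\zeta$. By (2), that surrogate is at most $2\Gamma$ times a law not depending on $u$. Hence
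$$\mathbb E_u\,\mathbb E_{w'\sim P_{i,u}}\psi_{i,u}(w')\le4\Gamma a_\ell+4g^2\zeta.$$
This also holds for $i=1$, where $w'=w$.

Since $K^I=K^{I_1}\cdots K^{I_r}$, applying Lemma 4 and keeping only the final configuration gives
$$\operatorname{dist}(K^I,R^{I_1}\cdots R^{I_r})^2\le32\Gamma g\,a_\ell+32g^3\zeta.$$
Lemma 6 and the triangle inequality now yield
$$a_{\ell+1}\le64\Gamma g\,a_\ell+64g^3\zeta+2g^2\zeta.$$
As $\Gamma\ge4$, this implies $a_{\ell+1}+g^2\zeta\le64\Gamma g\,(a_\ell+g^2\zeta)$. The lemma follows by induction. ∎

**Theorem 8 (Lower bound on the number of similarity comparisons).** *For every $k\ge2$ there is a constant $C_k$ such that the following holds. Let $2\le t\le k$, $\alpha-\nu>\alpha_t$ and $s\ge\log_2n$. Every $(\alpha,\nu)$-correct $(s,h,Q)$-algorithm satisfies*
$$Q\ge\frac{n^t}{s^{t-1}}\exp\bigl(-C_k\sqrt{h\ln n}\bigr).$$

*Proof.* For sufficiently large $C_k$, the right side is at most $1$ if $n$ is bounded in terms of $k$, or if $h\ge\ln n/(2k\ln k)$. We may therefore assume that $n$ is large, $h\le\ln n$ and $\Gamma\le\sqrt n$. We may also assume $Q\le n^t$, so that $\theta=O_k(sh)$.

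Fix the random string, let $I$ be the whole execution, and start from the initial configuration. Under $K_0^I$, the output is independent of $u$ and contains a planted source with probability at most $k/N$. Let $\sigma$ be the probability of this event under $K_u^I$, averaged over $u$. By (1) and (2),
$$\sigma\le4\Gamma k/N+4\min\bigl\{\operatorname{dist}(K^I,L^I)^2,\ \operatorname{dist}(K^I,R^I)^2\bigr\}.\tag{3}$$

If $Q\le\theta$, Lemma 5 bounds the minimum by $2\Gamma Q\theta^{t-1}/N^t$.

Otherwise, take $g=\lceil e^{\sqrt{h\ln n}}\rceil$ and the least $\ell$ with $\theta g^\ell\ge Q$. Then
$$g^\ell\le gQ/\theta,\qquad \ell\le1+t\sqrt{(\ln n)/h}.$$
Each of $g$, $\Gamma$ and $(64\Gamma)^\ell$ is $e^{O_k(\sqrt{h\ln n})}$. Lemma 7 therefore bounds the minimum by $(Q/\theta)(\theta/N)^te^{O_k(\sqrt{h\ln n})}$.

In both cases, substituting $\theta=O_k(sh)$ and absorbing $h^{t-1}$ into the exponential turns (3) into
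$$\sigma\le O_k(n^{-1/2})+\frac{Qs^{t-1}}{n^t}\,e^{O_k(\sqrt{h\ln n})}.$$
This holds for every random string. By Section 3.1, correctness forces the average of $\sigma$ over random strings to be at least $2/3$. Rearranging proves the theorem. ∎

The proof works for any fixed positive success probability, so it also applies to guarantees stated in expectation.

### 3.5 BlockGreedy: A Matching Algorithm

We combine enumeration of the first prototype (Nemhauser and Wolsey, 1978) with greedy steps that add several prototypes at once (Nemhauser et al., 1978). Processing sources in blocks lets many candidates share their comparisons.

Write $k-1=r_1+r_2+\cdots$, where each part equals $t-1$ except possibly a smaller last part. Define
$$\beta_t=1-\Bigl(1-\frac1k\Bigr)\prod_a\Bigl(1-\frac{r_a}{k-1}\Bigr).$$

> **Algorithm 1: BlockGreedy**
>
> **Input:** an instance, $t\ge2$, a block size $b\le n$, and a tolerance $\nu\in(0,1)$.
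> **Output:** at most $k$ prototypes.
>
> 1. Set $\xi=\nu/(4k)$ and $m=\lceil3k\xi^{-2}\ln(2n)\rceil$. Partition $\mathcal S$ into $\lceil n/b\rceil$ blocks of size at most $b$.
> 2. For each block $P$, set $\mathcal M_i=\{i\}$ for all $i\in P$. Run the following round for $r=r_1,r_2,\dots$
>    - For each $r$-tuple of blocks (repetitions allowed) with union $V$, draw $m$ fresh targets one at a time. Tabulate their similarities to $V\cup\bigcup_{i\in P}\mathcal M_i$, rounded to multiples of $\xi$.
>    - From each table, estimate $f(\mathcal M_i\cup A)$ for all $i\in P$ and all $A\subseteq V$ with $|A|\le r$. Keep the best candidate so far for each $i$, with its estimate, and erase the table.
>    - After the last tuple, replace each $\mathcal M_i$ by its best candidate.
> 3. Across all blocks, keep the completed set with the highest final estimate, and return it.

For $t=1$, let BlockGreedy instead run $k$ rounds with $r=1$ on a single, initially empty set. Put $\beta_1=\alpha_2$.

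**Theorem 9 (Correctness and cost of BlockGreedy).** *For $1\le t\le k$ and $1\le b\le n$, BlockGreedy is $(\beta_t,\nu)$-correct. It uses one slot, $O_{k,\nu}(b\log n)$ bits and $O_{k,\nu}(n^tb^{1-t}\log n)$ comparisons.*

*Proof.* There are at most $k\lceil n/b\rceil^t$ tables, each with at most $2kbm$ entries. The memory holds one table and $O(b)$ candidate sets with their estimates. This gives the resource bounds.

At most $(2n)^{3k}$ estimates are formed, each for a set fixed before its targets are drawn. By Hoeffding's inequality, with probability at least $2/3$ all are accurate to $2\xi$, including rounding. Every choice of a best candidate then loses at most $4\xi=\nu/k$.

Let $t\ge2$. Some $i\in\mathcal M^*$ has $f(\{i\})\ge f(\mathcal M^*)/k$. Consider a set $\mathcal M$ containing $i$ and a uniformly random $r$-subset $A$ of $\mathcal M^*\setminus\{i\}$. For each target, its best prototype in $\mathcal M^*$ either equals $i$ or belongs to $A$ with probability $r/(k-1)$. Thus
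$$\mathbb E f(\mathcal M\cup A)-f(\mathcal M)\ge\frac r{k-1}\bigl(f(\mathcal M^*)-f(\mathcal M)\bigr).$$
Each round therefore multiplies the gap $f(\mathcal M^*)-f(\mathcal M_i)$ by at most $1-r/(k-1)$ and adds at most $\nu/k$. There are at most $k-1$ rounds and one final choice, which proves correctness.

For $t=1$, the same argument with a random element of $\mathcal M^*$ gives the multiplier $1-1/k$ in each of $k$ rounds. ∎

With $t=b=1$, the greedy factor needs only $O(\log n)$ bits and $O(n\log n)$ comparisons. With $t=k$ and $b=n$, factor $1$ also needs only $O(n\log n)$ comparisons. The cost in Theorem 8 is therefore caused by limited memory.

**Corollary 10 (Tight trade-off).** *Fix $k$, $2\le t\le k$, $\nu>0$ and $\alpha$ with $\alpha_t+\nu<\alpha\le\beta_t$. Suppose $h=o(\log n)$ and $C\log n\le s\le n$, where $C=C(k,\nu)$ is sufficiently large. The least number of comparisons of an $(\alpha,\nu)$-correct algorithm is*
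$$n^{t+o(1)}/s^{t-1}.$$
*Moreover, $\alpha_t<\beta_t$ for $t\in\{2,3,k\}$.*

*Proof.* Apply Theorem 8, and Theorem 9 with $b=\lfloor s/(C\log n)\rfloor$.

For the last claim, $\beta_k=1$, and
$$1-\beta_2=\Bigl(1-\frac1k\Bigr)\Bigl(1-\frac1{k-1}\Bigr)^{k-1}<1-\alpha_2.$$
For $k\ge3$, using $1-2z\le(1-z)^2$ in all rounds of size two after the first gives
$$1-\beta_3\le\frac{k-3}{k}\Bigl(1-\frac1{k-1}\Bigr)^{k-3}<1-\alpha_3.$$
The last inequality holds because $k(k-2)^3-(k-3)(k-1)^3=2k-3>0$. ∎

For $k\ge3$ we have $\alpha_3-\beta_2\le1/(ek(k-1))$, while $\beta_2-\alpha_2\sim1/(ek)$. So the range of factors with cost $n^2/s$ begins exactly at the greedy factor, and its length is determined up to a relative error of $O(1/k)$.

### 3.6 Scope of the Lower Bound

**Metric distances and uniform weights.** Replace the dissimilarities $0$ and $1$ by $1/3$ and $1$. Put distance $2/3$ between distinct sources and between distinct targets. This is a metric, and a target–source comparison reveals the same bit as before.

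The optimal $k$-median cost is $1/3$, while a solution without planted sources costs at least $(3-2\alpha_t)/3$. The bound of Theorem 8 therefore holds for approximating metric $k$-median within any factor below $3-2\alpha_t$. For $t=3$ this threshold tends to $1+2/e$.

For $t\in\{2,3,k\}$ the weights $\mathbf q_u$ are rational, so duplicating targets makes them uniform.

**The number of slots.** The restriction $h=o(\log n)$ cannot be dropped for these instances. For $k=2$, retain $\lceil3\log_2n\rceil$ targets and complement the similarities of the sources in $\mathcal S_2$. With high probability, the planted sources are then the only two with equal similarity vectors. The element distinctness algorithm of Beame et al. (2013) finds them with $\tilde O(n^{3/2})$ comparisons and polylogarithmic memory. In particular, Theorem 8 does not cover algorithms that can revisit arbitrary targets by index.

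## 4 Conclusion and Future Work

We have shown that the greedy factor is the exact limit of prototype selection with $n^{1+o(1)}$ comparisons, $n^{1-\Omega(1)}$ bits of memory and $o(\log n)$ retained targets. Just above it, the cost rises to $n^2/s$ and then to $n^3/s^2$. Close to factor $1$, exhaustive search over blocks is optimal.

The exponent remains open for factors between the ranges in Corollary 10. In particular, we do not know whether it must grow with $k$ at a fixed factor above $1-1/e$. It would also be interesting to reduce the loss $e^{O_k(\sqrt{h\ln n})}$ to $e^{O_k(h)}\operatorname{polylog}n$.

## Appendix A. Proof of Lemma 2

We use the following inequality of Rio (2009). For $\theta\ge2$ and martingale differences $\xi_1,\dots,\xi_m$,
$$\Bigl\|\sum_i\xi_i\Bigr\|_\theta^2\le(\theta-1)\sum_i\|\xi_i\|_\theta^2.\tag{4}$$

Regard $X\sim\mu^r$ as a matrix with one independent column per source. All $L_\theta$ norms below refer to this law. Put
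$$c_u=\mathbb E_\pi\Lambda_u-1,\qquad\|c\|^2=\mathbb E_uc_u^2,\qquad Y(X)=\mathbb E_u\bigl[c_u(\Lambda_u(X)-1)\bigr].$$
The assumption on $\pi$ gives
$$\|c\|^2=\mathbb E_\pi Y\le(\mathbb E_\pi|Y|^\theta)^{1/\theta}\le e\|Y\|_\theta.\tag{5}$$

The quantity $\Lambda_u(X)$ is a fixed function of the $k$ columns $X_{u_1},\dots,X_{u_k}$. By Lemma 1 and independence of the rows, its conditional mean given any $t-1$ of these columns is $1$. Its Hoeffding decomposition is therefore
$$\Lambda_u(X)-1=\sum_{J\subseteq[k],\,|J|\ge t}\phi_J(X_{u_J}).$$
Each $\phi_J$ has mean zero in each argument separately. It is an alternating sum of $2^{|J|}$ conditional expectations, so $|\phi_J|\le2^{|J|}\Gamma$.

Write $Y=\sum_JY_J$, where
$$Y_J=N^{-|J|}\sum_{v\in\prod_{i\in J}\mathcal S_i}\mathbb E[c_u\mid u_J=v]\,\phi_J(X_v).$$
For $i\in J$, group this sum by $v_i$. The groups are martingale differences if we reveal all columns outside $\mathcal S_i$ first and then those in $\mathcal S_i$ one at a time. Applying (4) successively for each $i\in J$, and then Jensen's inequality, gives
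$$\|Y_J\|_\theta^2\le\theta^{|J|}N^{-2|J|}4^{|J|}\Gamma^2\sum_v\mathbb E[c_u\mid u_J=v]^2\le(4\theta/N)^{|J|}\Gamma^2\|c\|^2.$$

Let $z=2k\sqrt{\theta/N}$. If $z\le1$, then $\binom kj\le k^j/j!$ and $t\ge2$ give
$$\|Y\|_\theta\le\Gamma\|c\|\sum_{j\ge t}\frac{z^j}{j!}\le\Gamma\|c\|z^t.$$
By (5), $\|c\|\le e\Gamma z^t$. If $z>1$, the same bound follows from $|c_u|\le\Gamma$. Squaring proves the lemma. ∎

## Appendix B. Proof of Lemma 4

For probability measures, let $\Delta(P,P')=\sum(P-P')^2/(P+P')$. Then $H^2\le\Delta\le2H^2$.

Under $P'$, define $y_i=P_i(w_{i-1},w_i)/P_i'(w_{i-1},w_i)$ and $D_i=y_1\cdots y_i$, with $D_0=1$. The identity $(a-b)^2/(a+b)=a-3b+4b^2/(a+b)$ gives
$$\Delta(P,P')=4\,\mathbb E_{P'}\Bigl[\frac1{1+D_r}-\frac1{1+D_0}\Bigr].\tag{6}$$

For $D,y\ge0$,
$$\frac1{1+Dy}-\frac1{1+D}=\frac{D(1-y)}{(1+D)^2}+\frac{D^2(1-y)^2}{(1+D)^2(1+Dy)}.$$
The last term is at most $(1-y)^2/(1+y)$, because $D^2(1+y)\le(1+D)^2(1+Dy)$.

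Condition on the past, and take $D=D_{i-1}$ and $y=y_i$. The conditional mean of $1-y_i$ is nonnegative, since it is the mass of $P_i(w_{i-1},\cdot)$ outside the support of $P'_i(w_{i-1},\cdot)$. The conditional expected increment of $1/(1+D_i)$ is therefore at most
$$\mathbb E\Bigl[1-y_i+\frac{(1-y_i)^2}{1+y_i}\Bigm|w_{i-1}\Bigr]=\Delta\bigl(P_i(w_{i-1},\cdot),P_i'(w_{i-1},\cdot)\bigr).$$
Summing over $i$ in (6) and using $H^2\le\Delta\le2H^2$ proves the lemma. ∎
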